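# Limiting spectra for decomposable graphical models with large cliques

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a decomposable Gaussian graphical model, the maximum likelihood estimator exists as soon as the cliques are smaller than the sample size $n$. Its convergence theory, like that of the $G$-Wishart posterior, requires cliques of much smaller order. We ask what these objects converge to when the clique sizes are proportional to $n$. For every decomposable graph, we show that the posterior spectrum is governed by a Marchenko–Pastur equation with one term for each clique and separator. For banded graphs with $p\gg n$, we find the limits relative to the truth explicitly. The maximum likelihood estimator follows the free log-normal law, and the posterior follows the law of an exponential functional of free Brownian motion. For a diagonal truth we also find the limits of the extreme eigenvalues of the estimator.

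**MSC subject classifications:** Primary 62H12, 60B20; secondary 62F15, 46L54.

**Keywords and phrases:** Decomposable graph, $G$-Wishart distribution, Cholesky factor, Marchenko–Pastur law, free multiplicative Brownian motion.

## 1. Introduction

The theory of the sample covariance matrix has two parts. If the number of variables $p$ is small compared with the sample size $n$, one studies rates of convergence. If $p$ is proportional to $n$, the error persists but has a deterministic shape, described by the Marchenko–Pastur law [18] and the Bai–Yin theorem [1]. The second part tells us how far, and in which direction, estimated eigenvalues are distorted.

For decomposable concentration graphical models, the first part is well developed. Under the conjugate $G$-Wishart prior [8, 23], Banerjee and Ghosal [3] obtained posterior convergence rates for banded graphs. Xiang, Khare and Ghosh [26] treated all decomposable graphs, together with the maximum likelihood estimator (MLE), by passing to the Cholesky factor. They assume $d^5\log p=o(n)$, where $d-1$ is the largest degree. Later work sharpened the rates and allowed unknown graphs [16, 24], and Sarkar et al. [24] also proved Bernstein–von Mises theorems. Minimax rates for bandable concentration matrices are given in [12]. All of these results concern regimes in which the error vanishes.

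As noted in [26], however, the MLE exists whenever the cliques have at most $n$ vertices, and the description of the Cholesky factor given there holds throughout this range. This suggests a question: *what replaces the Marchenko–Pastur law when it is the clique size, rather than $p$, that is proportional to $n$?*

The closest work we know is that of Nakashima and Graczyk [19]. They find limiting spectra for Wigner and Wishart ensembles built from i.i.d. entries on daisy graphs, which consist of one clique with satellites. They do not treat the MLE or the posterior. Among general random matrix results, Hachem, Loubaton and Najim [11] approximate the resolvent and log-determinant of non-centered Gram matrices with independent entries. Bandeira, Boedihardjo and van Handel [2] approximate arbitrary Gaussian matrices by operator-valued models, with an error bound that in our setting grows with the largest degree. The Cholesky factor of the MLE is covered by neither result, since its columns come from regressions that share most of their covariates.

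We give three answers.

- Theorem 3.1 determines the posterior spectrum, given the data, for every decomposable graph. The degrees are unrestricted and the graph may be misspecified.
- Theorem 3.2 gives explicit limit laws for the MLE and the posterior in the banded model. Here the MLE is the Cholesky banding estimator of Bickel and Levina [6] (see [22]). Its limit is not a Marchenko–Pastur law, but the free log-normal law studied by Biane [4].
- Theorem 3.3 is the corresponding Bai–Yin theorem.

The idea behind the last two results is to treat the bandwidth as time. As the band widens, the Cholesky factor performs a free multiplicative Brownian motion.

Section 2 collects background. Section 3 states the theorems and derives them from seven lemmas, which are proved in the appendix.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. The matrix $[U_A^{-1}]$ is the inverse of the principal submatrix $U_A$, padded with zeros. The empirical distribution of the eigenvalues of $M$ is denoted by $\mu(M)$. The constant $C$ may change from line to line.

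### 2.1. Decomposable graphs and the $G$-Wishart distribution

Let $G$ be a decomposable graph on $\{1,\dots,p\}$, with maximal cliques $\mathcal C$ and separators $\mathcal S$, the latter counted with multiplicity [15]. Number the vertices in the reverse order of their appearance in a perfect sequence of cliques. Let $pa(j)$ be the set of neighbors $i>j$ of $j$, and let $fa(j)=pa(j)\cup\{j\}$. The sets $fa(j)$ are complete. For any set function $\psi$ with $\psi_\emptyset=0$, telescoping gives
$$\sum_j(\psi_{fa(j)}-\psi_{pa(j)})=\sum_{A\in\mathcal C}\psi_A-\sum_{A\in\mathcal S}\psi_A. \tag{2.1}$$

Let $P_G$ be the cone of positive definite matrices that vanish at the non-edges of $G$. The distribution $W_G(\delta,D)$ on $P_G$ has density proportional to $\det(\Omega)^{\delta/2}e^{-\operatorname{tr}(D\Omega)/2}$. Given centered Gaussian data $\boldsymbol Y$ with sample covariance matrix $S$, this prior yields the posterior $W_G(n+\delta,nU)$, where $U=S+D/n$.

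Put $K_j(U)=[U_{pa(j)}^{-1}]$. Let $b_j(U)$ be the residual $e_j-K_j(U)Ue_j$, scaled so that $b_j^TUb_j=1$. Then $K_j+b_jb_j^T=[U_{fa(j)}^{-1}]$.

**Lemma 2.1** ([26, Lemma 3.3 and (3.40)]). *If all cliques have at most $n$ vertices, the MLE is $\hat\Omega=\hat L\hat L^T$, where $\hat L_{\cdot j}=b_j(S)$. A posterior draw can be written as $\Omega=LL^T$, where*
$$L_{\cdot j}=n^{-1/2}\{\chi_j\,b_j(U)+K_j(U)^{1/2}\xi_j\}. \tag{2.2}$$
*Here all $\chi_j$ and $\xi_j$ are independent, $\xi_j\sim N(0,I)$, and $\chi_j$ is a chi variable with $n_j=n+\delta+|pa(j)|+2$ degrees of freedom.*

### 2.2. Random matrices and free probability

We refer to [20] for circular elements, the $S$-transform and free multiplicative convolution $\boxtimes$. Free variables live in a von Neumann algebra with a faithful trace $\phi$. A compactly supported law $\mu$ is determined by $u_\mu(z)=\int(1-zx)^{-1}\mu(dx)$ near $z=0$. We use the following published facts.

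**(F1)** [7] For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$.

**(F2)** [13, 21] For $q\ge2$, let $\|A\|_{(q)}=\{p^{-1}E\operatorname{tr}(A^TA)^{q/2}\}^{1/q}$. Matrix martingale differences satisfy $\|\sum_lA_l\|_{(q)}^2\le(q-1)\sum_l\|A_l\|_{(q)}^2$.

**(F3)** [5] For a circular Brownian motion $w$ and an adapted process $a$, we have $\|\int dw\,a\|^2\le C\int\|a_s\|^2ds$, and likewise for $w^*$. Itô's product rule holds with $dw^*dw=dw\,dw^*=ds$ and $dw\,dw=0$.

**(F4)** [2, Theorem 2.1] Let $X=A_0+\sum_ig_iA_i$ be a symmetric $d\times d$ matrix, with i.i.d. standard normal $g_i$. Let $X_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular elements. Put $\sigma^2=\|\sum_{i\ge1} A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-x^2}$, the spectrum of $X$ lies within $C\{\sqrt{v\sigma}(\log d)^{3/4}+vx\}$ of that of $X_{\rm free}$.

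**(F5)** [4, 27] For $\tau>0$, the free log-normal law with $S$-transform $w\mapsto e^{-2\tau(1+w)}$ has support $[\lambda_-,\lambda_+]$, where
$$\lambda_\pm=\Big(1+\tau\pm\sqrt{\tau^2+2\tau}\Big)\exp\Big(\tau\pm\sqrt{\tau^2+2\tau}\Big). \tag{2.3}$$

## 3. Main results

The data are $n$ independent draws from $N_p(0,\bar\Sigma)$, with $\bar\Omega=\bar\Sigma^{-1}$. Their law is denoted by $\bar P$. The quantities $p$, $G$, $D$ and $\bar\Omega$ depend on $n$. The first two assumptions are those of [26].

**Assumption 1.** *The eigenvalues of $\bar\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$ for a fixed $\epsilon_0>0$.*

**Assumption 2.** *The prior is $W_G(\delta,D)$, with $\delta>0$ fixed and $\sup_n\|D\|<\infty$.*

**Assumption 3.** *The graph $G$ is decomposable, its cliques have at most $c_0n$ vertices for a fixed $c_0<1$, and $\log p=o(n)$.*

For positive definite $T$ and $R$, define
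$$\psi_A(R)=(n+\delta+|A|+1)\log\{1+n^{-1}\operatorname{tr}(U_A^{-1}R_A)\},\qquad \Psi=\sum_{A\in\mathcal C}\psi_A-\sum_{A\in\mathcal S}\psi_A,$$
$$J_T(R)=\operatorname{tr}(TR)-\log\det R-p+\Psi(R).$$

**Theorem 3.1.** *Let Assumptions 1–3 hold and fix $t>0$. With $\bar P$-probability tending to one, the following is true for all $T\succeq tI$. The function $J_T$ has a unique minimizer $R_T$, which solves*
$$R^{-1}=T+\sum_{A\in\mathcal C}\frac{n+\delta+|A|+1}{n+\operatorname{tr}(U_A^{-1}R_A)}[U_A^{-1}]-\sum_{A\in\mathcal S}\frac{n+\delta+|A|+1}{n+\operatorname{tr}(U_A^{-1}R_A)}[U_A^{-1}]. \tag{3.1}$$
*Moreover, with $C$ depending only on $t$, $\epsilon_0$ and $c_0$,*
$$\frac1pE\big[\,|\log\det(T+\Omega)-J_T(R_T)|\;\big|\,\boldsymbol Y\big]\le\frac C{\sqrt n},\qquad \frac1p\big\|E[(T+\Omega)^{-1}|\boldsymbol Y]-R_T\big\|_{\rm tr}\le\frac C{n^{1/4}}.$$

For a complete graph, (3.1) is the Marchenko–Pastur equation. Taking $T$ proportional to $I$ describes the spectrum of $\Omega$, and taking $T$ proportional to $\bar\Omega$ describes that of $\bar\Sigma\Omega$.

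Equation (3.1) still involves the data. For banded models we can remove this dependence.

**Assumption 4.** *Distinct vertices $i,j$ are adjacent if and only if $|i-j|\le k$, where $k/n\to c\in(0,1)$. Also, $p/n\to\infty$.*

**Assumption 5.** *There are symmetric matrices $\tilde\Omega$ of bandwidth $r=o(n)$ with $\|\bar\Omega-\tilde\Omega\|\to0$.*

Let $\nu_c$ be the free log-normal law of (F5) with $\tau=-\log(1-c)$. Equivalently, $u=u_{\nu_c}(z)$ solves
$$z=(1-u^{-1})(1-c)^{2u}. \tag{3.2}$$
We define a second law $\pi_c$ parametrically. For $\omega$ near $1$, determine $v_0>0$ and $v$ from
$$2v_0^2=1-c+(1+c)\omega^2,\qquad \frac{\omega-v}{\omega+v}=(1-c)^{\omega}\,\frac{\omega-v_0}{\omega+v_0},$$
and set
$$u_{\pi_c}\Big(\frac{\omega^2-v^2}{(1+v)^2}\Big)=\frac{1+v}2. \tag{3.3}$$
Lemma 3.6 shows that this defines a compactly supported probability measure.

**Theorem 3.2.** *Under Assumptions 1, 2, 4 and 5, for every $\epsilon>0$,*
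$$\bar P\{d_L(\mu(\bar\Sigma\hat\Omega),\nu_c)>\epsilon\}\to0,\qquad \bar E\big[\Pr\{d_L(\mu(\bar\Sigma\Omega),\pi_c)>\epsilon\mid\boldsymbol Y\}\big]\to0,$$
*where $d_L$ is the Lévy distance.*

*Suppose in particular that $\bar\Sigma$ is the Toeplitz matrix of a fixed continuous, even, positive symbol $\varphi$. Let $\mu_0$ be the law of $1/\varphi$ at a uniform point of the circle. Then, in the same senses, $\mu(\hat\Omega)\to\mu_0\boxtimes\nu_c$ and $\mu(\Omega)\to\mu_0\boxtimes\pi_c$.*

**Theorem 3.3.** *Let Assumption 4 hold, let $p\le n^{a_0}$ for a fixed $a_0$, and let $\bar\Omega$ be diagonal. The smallest and largest eigenvalues of $\bar\Sigma\hat\Omega$ converge in probability to the numbers $\lambda_-$ and $\lambda_+$ in (2.3), with $\tau=-\log(1-c)$. In particular, $\|\hat\Omega-I\|\to\lambda_+-1$ when $\bar\Omega=I$.*

**Remark 3.1.** The distortion is large even for narrow bands. At $c=0.05$, the support $[\lambda_-,\lambda_+]$ is about $[0.55,2.00]$. The means of $\nu_c$ and $\pi_c$ are $(1-c)^{-2}$ and $2(1-c)^{-2}-1$, so the second exceeds $1$ by exactly twice as much as the first. In the stationary case the distortion can be undone: dividing the $S$-transform of $\lim\mu(\hat\Omega)$ by $(1-c)^{2(1+w)}$ gives that of $\mu_0$.

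**Remark 3.2.** The limit depends on how the cliques overlap. Disjoint cliques of size $2k+1$ have the same degree as the band. For $\bar\Omega=I$ they give an inverse Marchenko–Pastur law when $c<1/2$, and no MLE when $c>1/2$. We do not obtain closed-form laws for general decomposable graphs.

The proofs rest on the following lemmas. The first is a finite-sample form of Theorem 3.1.

**Lemma 3.1.** *Let $G$ be decomposable and $\Omega\sim W_G(n+\delta,nU)$. Suppose that $\delta+1\le n$, and that $|A|\le n$ and $U_A\succeq\kappa I$ for all $A\in\mathcal C$. For $T\succeq tI$, put $f=\log\det(T+\Omega)$ and $\bar Q=E(T+\Omega)^{-1}$. There is $C=C(\kappa,t)$ such that $\operatorname{Var}f\le Cp/n$ and, for all $0\prec R\preceq t^{-1}I$,*
$$J_T(\bar Q)-Cp/\sqrt n\le Ef\le J_T(R)+Cp/\sqrt n. \tag{3.4}$$
*If also $J_T(R)\le J_T(\bar Q)$, then $\|R-\bar Q\|_{\rm tr}\le Cp/n^{1/4}$.*

The remaining lemmas assume Assumption 4. For random $p\times p$ matrices, write $A\approx A'$ if $A-A'$ is the sum of a matrix of rank $o_P(p)$ and a matrix of Frobenius norm $o_P(\sqrt p)$. By interlacing and the Hoffman–Wielandt inequality, such matrices have the same limiting singular value distribution.

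Let $Z$ be an $n\times p$ standard Gaussian matrix and $S^0=Z^TZ/n$. For the graph of bandwidth $k$, let $L^0_k(\alpha,\beta)$ be the matrix with columns
$$\alpha\,b_j(S^0)+\beta\,n^{-1/2}K_j(S^0)^{1/2}\xi_j .$$
The next lemma removes the truth and the prior from the problem.

**Lemma 3.2.** *Let Assumptions 1, 2, 4 and 5 hold, and let $\tilde L$ be the Cholesky factor of $\tilde\Omega$. There is a coupling under which $\hat L\approx\tilde L\,L^0_{k-r}(1,0)$ and $L\approx\tilde L\,L^0_{k-r}(\sqrt{1+c},1)$.*

We now build $L_k^0$ one lag at a time. Let $P$ be the cyclic shift, with $P_{j,j+1}=1$ and indices modulo $p$. For $1\le j\le p$ and $1\le l\le k$, take independent variables $g_{jl},g'_{jl}\sim N(0,1)$ and $\chi_{jl}\sim\chi_{n-l}$. Put
$$s_{jl}=g_{jl}/\chi_{jl},\qquad \Theta_l=\operatorname{diag}(s_{\cdot l})P^l,\qquad \Theta'_l=n^{-1/2}\operatorname{diag}(g'_{\cdot l})P^l .$$
Starting from $B_0=F_0=I$ and $N_0=0$, define
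$$\begin{aligned}B_l&=(I+\Theta_l\Theta_l^T)^{1/2}B_{l-1}+\Theta_lF_{l-1},\\ F_l&=(I+\Theta_l^T\Theta_l)^{1/2}F_{l-1}+\Theta_l^TB_{l-1},\\ N_l&=N_{l-1}+\Theta'_lF_{l-1}.\end{aligned} \tag{3.5}$$
The first two lines are a cyclic form of the lattice recursion of linear prediction [17]. The independence of the partial correlations that drive it is also known; see Joe [14].

**Lemma 3.3.** *Let $\Delta=\operatorname{diag}(S^0_{jj})^{-1/2}$ and $H=B_k^TB_k$. There is a coupling with the following properties.*

*(a) The first $p-k$ rows of $L_k^0(\alpha,\beta)^T$ and of $(\alpha B_k+\beta N_k)\Delta$ coincide.*

*(b) Let $\hat\Omega^0$ be the MLE computed from $S^0$, and let $p\ge2\pi k$. The eigenvalues of $\Delta^{-1}\hat\Omega^0\Delta^{-1}$ lie within $2\pi k\|H\|/p$ of the interval $[\lambda_{\min}(H),\lambda_{\max}(H)]$.*

Split the lags into $m\le k$ blocks $I_a=\{l:(a-1)k/m<l\le ak/m\}$, and set
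$$X_a=\sum_{l\in I_a}\frac{\operatorname{diag}(g_{\cdot l})P^l}{\sqrt{n-l}},\qquad X'_a=\sum_{l\in I_a}\Theta'_l,\qquad h_a=\sum_{l\in I_a}\frac1{n-l},\qquad h'_a=\frac{|I_a|}n .$$
These matrices have independent Gaussian entries of variance $O(1/n)$, and zero diagonals. The variances in every row and column sum to $h_a$ for $X_a$, and to $h_a'$ for $X_a'$. Define
$$\begin{pmatrix}B^{(m)}\\F^{(m)}\\N^{(m)}\end{pmatrix}=\mathcal A_m\cdots\mathcal A_1\begin{pmatrix}I\\I\\0\end{pmatrix},\qquad \mathcal A_a=\begin{pmatrix}(1+h_a/2)I&X_a&0\\X_a^*&(1+h_a/2)I&0\\0&X'_a&I\end{pmatrix}. \tag{3.6}$$
The next three lemmas show that (3.6) approximates (3.5), and identify its limit.

**Lemma 3.4.** *For fixed $q\ge2$ and large $n$, we have $\|B_k\|_{(q)}+\|N_k\|_{(q)}\le C_q$ and*
$$\|B_k-B^{(m)}\|_{(q)}+\|N_k-N^{(m)}\|_{(q)}\le C_q/\sqrt m .$$

**Lemma 3.5.** *For fixed $m$, the matrices $X_a$, $X_a'$ $(a\le m)$ and $P$ converge jointly in $*$-moments, in probability, to a free family. It consists of circular elements with variances $\lim h_a$ and $\lim h'_a$, and a Haar unitary.*

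**Lemma 3.6.** *In (3.6), replace $X_a,X'_a$ by free circular elements with variances $h_a,h'_a$, where these are any positive numbers satisfying*
$$\max_a\big\{|mh_a/c-(1-ac/m)^{-1}|+|mh'_a/c-1|\big\}\to0\quad\text{as }m\to\infty .$$
*Then the products $\mathcal A_a\mathcal A_{a-1}\cdots\mathcal A_{a'}$ are uniformly bounded in norm. The elements can be realized so that $\alpha B^{(m)}+\beta N^{(m)}$ converges in norm to an element $y$. The law of $y^*y$ is $\nu_c$ for $(\alpha,\beta)=(1,0)$, and $\pi_c$ for $(\alpha,\beta)=(\sqrt{1+c},1)$.*

The last lemma excludes outliers.

**Lemma 3.7.** *Let $p\le n^{a_0}$, $m=\lfloor n^{1/10}\rfloor$ and $\epsilon>0$. With probability tending to one, all singular values of $B^{(m)}$ lie within $\epsilon$ of $[\sqrt{\lambda_-},\sqrt{\lambda_+}]$.*

*Proof of Theorem 3.1.* There are at most $p$ maximal cliques. By (F1) and a union bound, the hypotheses of Lemma 3.1 hold with $\kappa=\epsilon_0(1-\sqrt{c_0})^2/4$ on an event of probability tending to one. We work on this event.

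By (2.1), $\Psi\ge0$. Hence $J_T$ attains its minimum over $\{0\prec R\preceq T^{-1}\}$ at some $R_T$. Since $\bar Q\preceq T^{-1}$, we have $J_T(R_T)\le J_T(\bar Q)$, and Lemma 3.1 gives both estimates.

It remains to show that $R_T$ is the unique unconstrained minimizer. Replace each vertex of $G$ by $m$ mutually adjacent copies, joining copies of adjacent vertices. The new graph is decomposable, with cliques and separators $A\times\{1,\dots,m\}$. Replace $(n,\delta+1,U,T)$ by $(mn,m(\delta+1),U\otimes I_m,T\otimes I_m)$. The new functional takes the value $mJ_T(R)$ at $R\otimes I_m$.

The new $G$-Wishart law is invariant under conjugation by $I\otimes O$ for orthogonal $O$. Its mean resolvent therefore has the form $Q_m\otimes I_m$, with $Q_m\preceq T^{-1}$.

Fix any $R\succ0$ and apply Lemma 3.1 to the new model, with $\min(t,\|R\|^{-1})$ in place of $t$. This gives
$$J_T(R_T)\le J_T(Q_m)\le J_T(R)+O(m^{-1/2}).$$
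Thus $R_T$ is a global minimizer. If $R$ is any global minimizer, the last assertion of the lemma gives $\|R-Q_m\|_{\rm tr}=O(m^{-1/4})$. So $R=\lim Q_m$, which proves uniqueness. Finally, (3.1) is the equation $\nabla J_T=0$. □

*Proof of Theorem 3.2.* By Markov's inequality, it suffices to prove convergence in probability under the joint law of the data and the posterior draw. Let $(\alpha,\beta)$ be either pair in Lemma 3.6, and put $\Upsilon=\alpha B_{k-r}+\beta N_{k-r}$. Since $(k-r)/n\to c$, Lemmas 3.3–3.6 apply with bandwidth $k-r$.

All but $o_P(p)$ diagonal entries of $\Delta-I$ are at most $n^{-1/4}$ in absolute value, and $\|\Upsilon\|_F^2=O_P(p)$ by Lemma 3.4. Hence $\Upsilon\Delta\approx\Upsilon$. By Lemmas 3.2 and 3.3(a), the relevant Cholesky factor, $\hat L$ or $L$, is $\approx\tilde L\Upsilon^T$.

The singular values of $\bar\Sigma^{1/2}\tilde L$ tend uniformly to $1$. For the first assertion we therefore need only the limit of $\mu(\Upsilon^T\Upsilon)$. By Lemma 3.4 with $q=2$, the singular value distributions of $\Upsilon$ and $\alpha B^{(m)}+\beta N^{(m)}$ are at expected Wasserstein distance $O(m^{-1/2})$. Let $n\to\infty$ using Lemma 3.5, and then let $m\to\infty$ using Lemma 3.6. This proves the first assertion.

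Now let $\bar\Sigma$ be Toeplitz. Approximate $1/\varphi$ uniformly by positive even trigonometric polynomials $1/\varphi_r$ of degree at most $r$. Let $\mu_r$ be the law of $1/\varphi_r$, and let $\tilde\Omega$ be the inverse of the Toeplitz matrix of $\varphi_r$. This is the concentration matrix of a stationary autoregression of order $r$. It has bandwidth $r$, and the first $p-r$ columns of $\tilde L$ agree with those of $\gamma_r(P^T)$, where $\gamma_r$ is a real polynomial with $|\gamma_r|^2=1/\varphi_r$ on the circle.

For fixed $r$, the argument above and the freeness of $P$ in Lemma 3.5 show that the squared singular values of $\gamma_r(P^T)\Upsilon^T$ have limit law $\mu_r\boxtimes\nu_c$ or $\mu_r\boxtimes\pi_c$. If $r=r_n\to\infty$ slowly enough, the limit is therefore $\mu_0\boxtimes\nu_c$ or $\mu_0\boxtimes\pi_c$. Assumption 5 holds for this sequence $\tilde\Omega$, and $\tilde L\Upsilon^T\approx\gamma_r(P^T)\Upsilon^T$. The second assertion follows. □

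*Proof of Theorem 3.3.* The MLE is equivariant under diagonal scaling, so we may take $\bar\Omega=I$. For $m=\lfloor n^{1/10}\rfloor$ and fixed $q>20a_0$, Lemma 3.4 gives
$$E\|B_k-B^{(m)}\|^q\le p\,(C_q/\sqrt m)^q\to0.$$
By Lemma 3.7, the eigenvalues of $H$ lie within $o_P(1)$ of $[\lambda_-,\lambda_+]$. Since $k/p\to0$ and $\|\Delta-I\|=o_P(1)$, Lemma 3.3(b) gives the same conclusion for $\hat\Omega$. By Theorem 3.2 and (F5), there are eigenvalues near both endpoints. Finally, $\lambda_+\lambda_-=e^{2\tau}>1$, so $\lambda_+-1>1-\lambda_-$. □

## Appendix

*Proof of Lemma 3.1.* Write $K_j=K_j(U)$, $b_j=b_j(U)$ and $Q=(T+\Omega)^{-1}$. Note that $\|K_j+b_jb_j^T\|\le1/\kappa$, that $K_j$ has rank at most $n$, and that $n_j\le3n$. Put
$$q_j(R)=n^{-1}\operatorname{tr}(K_jR),\qquad y_j(R)=n^{-1}b_j^TRb_j .$$
By (2.1),
$$\Psi=\sum_j\Big\{\log(1+q_j)+n_j\log\Big(1+\frac{y_j}{1+q_j}\Big)\Big\}. \tag{A.1}$$
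Using (2.2) and integrating first over $\xi_j$ and then over $\chi_j$, we obtain
$$Ee^{-x^T\Omega x/2}=e^{-\Psi(xx^T)/2},\qquad x\in\mathbb R^p. \tag{A.2}$$

*Step 1: concentration.* The vector $\zeta=(\chi_j,\xi_j)_j$ has a density $e^{-V}$ on a convex set, with $\nabla^2V\succeq I$. The Poincaré and logarithmic Sobolev inequalities for such laws give
$$\operatorname{Var}g\le\sup|\nabla g|^2,\qquad \log Ee^g\le Eg+\tfrac12\sup|\nabla g|^2 .$$
The map $\zeta\mapsto L$ is linear, with $\|L\|_F^2\le|\zeta|^2/(\kappa n)$. The gradients of $f$ and $q_j(Q)$ with respect to $L$ are $2QL$ and $-2n^{-1}QK_jQL$. Since $\|QL\|^2\le\|Q\|\le1/t$, it follows that
$$\operatorname{Var}f\le\frac{Cp}n,\qquad Ef\le-2\log Ee^{-f/2}+\frac{Cp}n,\qquad \operatorname{Var}q_j(Q)\le\frac C{n^2}. \tag{A.3}$$

*Step 2: averaging $\Psi$.* Suppose either that $x\sim N(0,R)$ with $R\preceq t^{-1}I$, or that $x|\Omega\sim N(0,Q)$ and $R=\bar Q$. We claim that
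$$|E\Psi(xx^T)-\Psi(R)|\le Cp/\sqrt n. \tag{A.4}$$
Let $q=q_j(xx^T)$ and $y=y_j(xx^T)$. These have means $q_j(R)$ and $y_j(R)$. The variance formula for Gaussian quadratic forms and (A.3) give $\operatorname{Var}q\le C/n$ and $Ey^2\le C/n^2$.

Replacing the second logarithm in (A.1) by $y_j/(1+q_j)$ changes the $j$th summand of either term in (A.4) by at most $n_jEy^2\le C/n$. After this replacement, the two summands differ by at most
$$(\operatorname{Var}q)^{1/2}\{1+n_j(Ey^2)^{1/2}\}\le C/\sqrt n.$$
This proves (A.4).

*Step 3: a change of measure.* We use the Gibbs variational principle. Under $P_1$, draw $\Omega$ from its law and then $x\sim N(0,Q)$. Under $P_2$, draw $x\sim N(0,R)$, and then draw $\Omega$ from its law tilted by $e^{-x^T\Omega x/2}$. By (A.2),
$$2\log\frac{dP_1}{dP_2}=f-\mathcal J(x),\qquad \mathcal J(x)=x^TTx-\log\det R-x^TR^{-1}x+\Psi(xx^T).$$
Relative entropy is nonnegative, so $Ef\ge E_1\mathcal J$. Taking $R=\bar Q$ and using (A.4) gives the lower bound in (3.4). For general $R$, Jensen's inequality gives
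$$Ee^{-f/2}=E_2e^{-\mathcal J/2}\ge e^{-E_2\mathcal J/2}.$$
Together with (A.3) and (A.4), this gives the upper bound.

*Step 4: the resolvent.* Suppose that $J_T(R)\le J_T(\bar Q)$, and let $\Lambda$ be symmetric with $\|\Lambda\|\le t/2$. Applying (3.4) at $T+\Lambda$, with $t/2$ in place of $t$, and then at $T$, we get
$$E\log\det(T+\Lambda+\Omega)\le J_T(R)+\operatorname{tr}(\Lambda R)+\frac{Cp}{\sqrt n}\le Ef+\operatorname{tr}(\Lambda R)+\frac{Cp}{\sqrt n}.$$
By Taylor's theorem, the left side is at least $Ef+\operatorname{tr}(\Lambda\bar Q)-Cp\|\Lambda\|^2$. Now take $\Lambda=\frac t2n^{-1/4}\operatorname{sign}(\bar Q-R)$. □

*Proof of Lemma 3.2.* Call random variables $\eta_j$ *negligible* if $\sup_j\Pr(|\eta_j|>\epsilon)\to0$ for every $\epsilon>0$. It suffices to show that the columns $j\le p-k$ of the two sides differ by vectors of negligible length. Indeed, for a suitable $\epsilon_n\to0$, only $o_P(p)$ columns then differ by more than $\epsilon_n$.

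Write the data matrix as $W\bar\Sigma^{1/2}$, with $W$ standard Gaussian. Let $\tilde\Sigma=\tilde\Omega^{-1}$, and let $\tilde S$ be the sample covariance matrix of $W\tilde\Sigma^{1/2}$. Assumptions 1 and 5 give $\|\bar\Sigma^{1/2}-\tilde\Sigma^{1/2}\|\to0$. Apply (F1) to the restrictions of $W$ to fixed subspaces of dimension at most $k+1$. It follows that $S_{fa(j)}$, $U_{fa(j)}$ and $\tilde S_{fa(j)}$ differ negligibly in norm. It also follows that their eigenvalues lie in a fixed compact subset of $(0,\infty)$, with probability tending to one uniformly in $j$.

On such matrices, $b_j$ and $K_j^{1/2}$ are Lipschitz in operator norm, with constants independent of the dimension. Only $k$ coordinates of $\xi_j$ enter (2.2), and $\chi_j/\sqrt n-\sqrt{1+c}$ is negligible. We may therefore replace $S$ and $U$ by $\tilde S$, and $\chi_j/\sqrt n$ by $\sqrt{1+c}$.

The matrix $Z=W\tilde\Sigma^{1/2}\tilde L$ is standard Gaussian. Fix $j\le p-k$ and set
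$$V=\tilde L^{-1}\operatorname{span}(e_{j+1},\dots,e_{j+k}),\qquad V'=\operatorname{span}(e_{j+1},\dots,e_{j+k-r}).$$
Since $\tilde L$ is lower triangular with bandwidth $r$, we have $V'\subset V\subset\operatorname{span}(e_i:i>j)$ and $\tilde L^{-1}e_j\in\tilde L_{jj}^{-1}e_j+V$. Let $K_V$ be the inverse of the compression of $S^0$ to $V$, extended by zero. Then
$$\tilde L^{-1}K_j(\tilde S)\tilde L^{-T}=K_V,\qquad \tilde L^{-1}b_j(\tilde S)=\frac{e_j-K_VS^0e_j}{\sigma_V},\qquad n\sigma_V^2\sim\chi^2_{n-k}.$$
The $j$th column of $L^0_{k-r}$ is built in the same way from $V'$. Both $\sigma_V^2$ and $\sigma_{V'}^2$ tend to $1-c$.

Given the columns $Z_{\cdot i}$ with $i>j$, the vectors $K_VS^0e_j$ and $(K_V-K_{V'})S^0e_j$ are centered Gaussian, with covariance matrices $K_V/n$ and $(K_V-K_{V'})/n$. By the formula for the inverse Wishart mean, the first vector has bounded mean square, and
$$\frac1nE\operatorname{tr}(K_V-K_{V'})=\frac k{n-k-1}-\frac{k-r}{n-k+r-1}\to0 .$$
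So the two normalized residuals differ negligibly. The noise terms have conditional laws $N(0,K_V/n)$ and $N(0,K_{V'}/n)$. Couple them, independently over $j$, so that their difference is $N(0,(K_V-K_{V'})/n)$. This difference is negligible as well. □

*Proof of Lemma 3.3.* (a) We use the inner product defined by $S^0$. For $1\le j\le j+l\le p$, let $\mathbf b_{j,l}$ be the normalized residual of $e_j$ on $e_{j+1},\dots,e_{j+l}$. Let $\mathbf f_{j+l,l}$ be that of $e_{j+l}$ on $e_j,\dots,e_{j+l-1}$. With $\rho_{jl}=\langle\mathbf b_{j,l-1},\mathbf f_{j+l,l-1}\rangle$, one Gram–Schmidt step gives
$$\mathbf b_{j,l}=\frac{\mathbf b_{j,l-1}-\rho_{jl}\mathbf f_{j+l,l-1}}{(1-\rho_{jl}^2)^{1/2}},\qquad \mathbf f_{j+l,l}=\frac{\mathbf f_{j+l,l-1}-\rho_{jl}\mathbf b_{j,l-1}}{(1-\rho_{jl}^2)^{1/2}}.$$
This is (3.5), read row by row, with $s_{jl}=-\rho_{jl}(1-\rho_{jl}^2)^{-1/2}$ and initial value $\Delta$.

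The vectors $\mathbf f_{j+l,l-1}$, $l\ge1$, are orthonormal and depend only on the columns $Z_{\cdot i}$ with $i>j$. Condition on those columns, and extend the vectors $n^{-1/2}Z\mathbf f_{j+l,l-1}$ to an orthonormal basis of $\mathbb R^n$. The coordinates $\zeta_1,\dots,\zeta_n$ of $Z_{\cdot j}$ in this basis are i.i.d. standard normal, and
$$s_{jl}=-\zeta_l\big/(\zeta_{l+1}^2+\dots+\zeta_n^2)^{1/2}.$$
These ratios are independent, because the length and direction of a standard Gaussian vector are independent. Their law does not depend on the conditioning. Hence the $s_{jl}$ with $j+l\le p$ have the required joint law. We generate the others independently.

Finally, for $j\le p-k$ we have $K_j(S^0)=\sum_{l\le k}\mathbf f_{j+l,l-1}\mathbf f_{j+l,l-1}^T$. So $K_j(S^0)^{1/2}\xi_j$ may be realized as $\sum_lg'_{jl}\mathbf f_{j+l,l-1}$. This proves (a).

(b) Extend $s_{jl}$ periodically to $j\in\mathbb Z$, and run (3.5) on $\ell^2(\mathbb Z)$. This yields upper triangular operators $B_l^\infty$ and lower triangular operators $F_l^\infty$, of bandwidth $l$. For $y\in\ell^2(\mathbb Z)$, write $b_{j,l}=(B_l^\infty y)_j$ and $f_{i,l}=(F_l^\infty y)_i$. The recursion implies
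$$b_{j,l}^2-b_{j,l-1}^2=f_{j+l,l}^2-f_{j+l,l-1}^2 .$$
Summing over all $(j,l)$ gives $|B_k^\infty y|=|F_k^\infty y|$. Summing over the pairs with $j+l>p$ gives
$$\sum_{j>p-k}b_{j,k}^2=\sum_{p-k<j\le p}b_{j,p-j}^2+\sum_{i>p}f_{i,k}^2.$$
Let $x=(y_1,\dots,y_p)$. By Lemma 2.1 and the construction in (a), the last identity yields
$$|B_k^\infty y|^2=x^T\Delta^{-1}\hat\Omega^0\Delta^{-1}x+\sum_{j\le0}b_{j,k}^2+\sum_{i>p}f_{i,k}^2. \tag{A.5}$$

We next show that $B_k^\infty$ and $F_k^\infty$ have bounded inverses of the same triangular type. Multiply all $s_{jl}$ by $\lambda\in[0,1]$. Each step of the recursion is invertible on $\ell^2\oplus\ell^2$, uniformly in $\lambda$. Since $|B_k^\infty y|=|F_k^\infty y|$, both operators are bounded below uniformly in $\lambda$. They are norm continuous in $\lambda$ and equal to $I$ at $\lambda=0$. Increasing $\lambda$ in small steps and using Neumann series proves the claim.

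Consequently, the compression of $B_k^\infty$ to $\{j\le0\}$ and that of $F_k^\infty$ to $\{i>p\}$ are invertible. As $p\ge k$, every $x$ therefore has an extension $y\in\ell^2$ for which both sums in (A.5) vanish. Use this extension for a lower bound, and the extension by zero for an upper bound. It follows that the eigenvalues of $\Delta^{-1}\hat\Omega^0\Delta^{-1}$ lie in the convex hull of the spectrum of $H^\infty=(B_k^\infty)^TB_k^\infty$.

Let $H^{(l)}$ be the part of $H$ on its $l$th cyclic diagonal, and put $H(\vartheta)=\sum_{|l|\le k}e^{\mathrm il\vartheta}H^{(l)}$. The operator $H^\infty$ is $p$-periodic. By the Fourier transform, its spectrum is the union of the spectra of $H(\vartheta)$ over $|\vartheta|\le\pi/p$, and $\sup_{\vartheta\in\mathbb R}\|H(\vartheta)\|=\|H^\infty\|$. Bernstein's inequality for trigonometric polynomials gives $\|H(\vartheta)-H\|\le k|\vartheta|\,\|H^\infty\|$. Hence $\|H^\infty\|\le2\|H\|$, and (b) follows. □

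*Proof of Lemma 3.4.* Stack $B_l,F_l,N_l$ into a matrix $\mathbf T_l$, and write (3.5) as
$$\mathbf T_l=(I+\mathcal G_l+\mathcal E_l)\mathbf T_{l-1}.$$
Here $I+\mathcal G_l$ is the matrix $\mathcal A$ of (3.6) for the one-element block $\{l\}$, so that $\mathcal A_a=I+\sum_{l\in I_a}\mathcal G_l$. After a permutation of coordinates, $\mathcal G_l$ and $\mathcal E_l$ are block diagonal with $3\times3$ blocks.

The blocks of $\mathcal G_l$ are $O(n^{-1/2})$ in $L^q$ and have mean $O(n^{-1})$. The nonzero entries of $\mathcal E_l$ are
$$(1+s_{jl}^2)^{1/2}-1-\frac1{2(n-l)}\qquad\text{and}\qquad g_{jl}\{\chi_{jl}^{-1}-(n-l)^{-1/2}\}.$$
They are $O(n^{-1})$ in $L^q$. Since $Es_{jl}^2=1/(n-l-2)$, they have mean $O(n^{-2})$.

Suppose that $M$ is block diagonal, independent of $A$, and has blocks whose norms are at most $\eta$ in $L^q$. The Lieb–Thirring inequality
$$\operatorname{tr}(A^TM^TMA)^{q/2}\le\operatorname{tr}\{(M^TM)^{q/2}(AA^T)^{q/2}\}$$
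gives $\|MA\|_{(q)}\le\eta\|A\|_{(q)}$. Now let $A_l$ depend only on lags smaller than $l$. Apply (F2) to the centered parts and the Cauchy–Schwarz inequality to the means. For sums over any interval of lags, we obtain
$$\Big\|\sum_l\mathcal G_lA_l\Big\|_{(q)}^2\le\frac Cn\sum_l\|A_l\|_{(q)}^2,\qquad \Big\|\sum_l\mathcal E_lA_l\Big\|_{(q)}^2\le\frac C{n^2}\sum_l\|A_l\|_{(q)}^2. \tag{A.6}$$

Gronwall's inequality gives $\max_l\|\mathbf T_l\|_{(q)}\le C$. For $l\in I_a$, put $\underline l=\min I_a-1$. Then (A.6) gives $\|\mathbf T_{l-1}-\mathbf T_{\underline l}\|_{(q)}^2\le C/m$.

Define $\mathbf T'_0=\mathbf T_0$ and $\mathbf T'_l=\mathbf T'_{l-1}+\mathcal G_l\mathbf T'_{\underline l}$, so that $\mathbf T'_k$ is the left side of (3.6). By (A.6), the errors $\varepsilon_l=\|\mathbf T_l-\mathbf T'_l\|_{(q)}^2$ satisfy
$$\varepsilon_l\le \frac Cm+\frac Cn\sum_{i\le l}\varepsilon_{\underline i}.$$
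A second application of Gronwall's inequality finishes the proof. □

*Proof of Lemma 3.5.* This is the usual moment computation for band matrices (see [25]), with the shift included. Words in $P$ alone have the moments of a Haar unitary for large $p$. Consider a word $W_1P^{d_1}\cdots W_hP^{d_h}$, where each $W_i$ is one of the Gaussian matrices or its transpose.

By Wick's formula, its expected trace is a sum over pairings, in which paired letters use the same Gaussian entry. A pairing glues the sides of an $h$-gon into a connected graph with $h/2$ edges. The indices at one vertex determine each other, and indices at adjacent vertices are at cyclic distance $O(n)$. A graph with $v$ vertices therefore contributes $O(n^{v-1-h/2})$ to the normalized trace, so only trees survive.

Trees arise exactly from the noncrossing pairings that match each letter with its transpose. For such a pairing and large $p$, the index constraints are consistent if and only if the exponents $d_i$ at each vertex sum to zero. Summing from the leaves then gives the product of the corresponding numbers $h_a$ and $h'_a$. This is the moment formula for the stated free family [20].

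In the variance of a normalized trace, only pairings that connect the two polygons remain. The same count bounds the variance by $O(1/p)$. □

*Proof of Lemma 3.6.* Let $w,w'$ be free circular Brownian motions, and let $\theta_s=1/(1-s)$. On $[0,c]$, consider
$$d\mathsf b=\tfrac12\theta\,\mathsf b\,ds+\sqrt\theta\,dw\,\mathsf f,\qquad d\mathsf f=\tfrac12\theta\,\mathsf f\,ds+\sqrt\theta\,dw^*\,\mathsf b,\qquad d\mathsf n=dw'\,\mathsf f, \tag{A.7}$$
started at $(1,1,0)$. By (F3) and Picard iteration, there is a unique norm continuous solution.

Realize $X_a$ and $X'_a$ as scalar multiples of the increments of $w$ and $w'$ over $[(a-1)c/m,ac/m]$. Then (3.6) is an Euler scheme for (A.7), with coefficients that converge uniformly. The Gronwall argument of Lemma 3.4 applies in operator norm, with (F3) in place of (A.6). It shows that the partial products are uniformly bounded, and that the scheme converges in norm. Thus $y=\alpha\mathsf b_c+\beta\mathsf n_c$.

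*Step 1: eliminating $\mathsf f$.* For any two solutions of the first two equations in (A.7), Itô's rule shows that $\mathsf b_1^*\mathsf b_2-\mathsf f_1^*\mathsf f_2$ is constant. In particular $\mathsf b^*\mathsf b=\mathsf f^*\mathsf f$. Comparing with the solution $(\mathsf b_1,\mathsf f_1)$ started at $(1,-1)$ gives $\mathsf b_1^*\mathsf b-\mathsf f_1^*\mathsf f=2$. These two identities show that $\mathsf b$ and $\mathsf f$ are uniformly bounded below, and hence invertible by continuity from $s=0$. So $\mathsf u=\mathsf f\mathsf b^{-1}$ is an adapted, norm continuous, unitary process.

Suppose that a circular family is free from an algebra. Multiplying all its members on the right by a unitary from that algebra preserves both its distribution and this freeness, because the algebra-valued covariances are unchanged. Apply this to the Riemann sums for
$$\tilde w=\int dw\,\mathsf u,\qquad \tilde w'=\int dw'\,\mathsf u,$$
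which converge in norm by (F3). It follows that $\tilde w,\tilde w'$ are again free circular Brownian motions, and
$$d\mathsf b=\tfrac12\theta\,\mathsf b\,ds+\sqrt\theta\,d\tilde w\,\mathsf b,\qquad y=\alpha\mathsf b_c+\beta\int_0^cd\tilde w'\,\mathsf b. \tag{A.8}$$

*Step 2: moments.* We read the Euler scheme for (A.8) backwards, which gives a recursion of matrix Kesten type (compare [9]). Put $\varrho_a=1-ac/m$. Let $x_a,x'_a$ be the free circular increments of the scheme, with variances $c/(m\varrho_a)$ and $c/m$. Then $y$ is the norm limit of $y_0$, where
$$y_m=\alpha,\qquad y_{a-1}=y_a\Gamma_a+\beta x'_a,\qquad \Gamma_a=1+\frac c{2m\varrho_a}+x_a .$$
The $y_a$ are uniformly bounded, being Euler schemes started at later times. The elements $y_a,x_a,x'_a$ are free.

Write $W=y_a^*y_a$, $M_q=\phi(W^q)$ and $\Gamma_a\Gamma_a^*=1+e$. Then $\|e\|=O(m^{-1/2})$, and both $\phi(e)$ and $\phi(e^2)$ equal $2c/(m\varrho_a)+O(m^{-2})$. By freeness,
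$$\phi\{(W(1+e))^q\}=M_q+q\phi(e)M_q+\frac q2\phi(e^2)\sum_{i=1}^{q-1}M_iM_{q-i}+O(m^{-3/2}).$$
Adding $x_a'$ contributes, up to $O(m^{-3/2})$, only through terms with one $x'_a$ and one $x_a'^*$. These sum to $(qc/m)\sum_{i=0}^{q-1}M_iM_{q-1-i}$, with an error of the same order.

Letting $m\to\infty$, we find for $\beta\in\{0,1\}$ that the moments of $y^*y$ are the values at $\varrho=1$ of the solution of the triangular system
$$\frac{dM_q}{d\varrho}=\frac q\varrho\sum_{i=0}^qM_iM_{q-i}+\beta q\sum_{i=0}^{q-1}M_iM_{q-1-i},\qquad M_q(1-c)=\alpha^{2q}.$$
The series $u=\sum_qM_qz^q$ converges near $z=0$, uniformly in $\varrho$. It satisfies
$$\partial_\varrho u=z\,\partial_z\{(\varrho^{-1}+\beta z)u^2\},\qquad u|_{\varrho=1-c}=(1-\alpha^2z)^{-1}.$$

*Step 3: characteristics.* Along the characteristics of this equation,
$$\dot z=-2zu(\varrho^{-1}+\beta z),\qquad \dot u=\beta zu^2.$$
For $(\alpha,\beta)=(1,0)$, $u$ is constant and $z$ starts at $1-u^{-1}$. Integrating up to $\varrho=1$ gives (3.2).

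For $(\alpha,\beta)=(\sqrt{1+c},1)$, differentiating $\dot u=zu^2$ gives $\varrho\ddot u=-2u\dot u$. With $v=2u-1$, this says that
$$\omega^2:=2\varrho\dot v+v^2$$
is constant. Initially $\dot v=2zu^2=(v_0^2-1)/\{2(1+c)\}$, and so $2v_0^2=1-c+(1+c)\omega^2$.

The equation $2\varrho\dot v=\omega^2-v^2$ shows that $\varrho^{\omega}(\omega-v)/(\omega+v)$ is constant. At $\varrho=1$ we have $z=\dot u/u^2=(\omega^2-v^2)/(1+v)^2$. This is (3.3). Finally, $dz/d\omega=(1-c)^2/4$ at $\omega=1$, so the parametrization covers a neighborhood of $z=0$. □

*Proof of Lemma 3.7.* Replace the Gaussian entries of $X_a,X'_a$ by free semicircular elements, as in (F4). Mixed moments of the resulting matrices are sums over noncrossing pairings, which can be evaluated by removing one adjacent pair at a time. We have $EX_aX_a^T=EX_a^TX_a=h_aI$ and $EX_aX_a=0$, and similarly for $X_a'$. So these matrices form exactly a free circular family with variances $h_a,h'_a$. Since the trace is faithful, Lemma 3.6 controls the norms and spectra of the free model.

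We use linearization, in the spirit of [10]. Let $\mathcal M$ be the block matrix, indexed by $0,\dots,m$, with identities on the diagonal and $-\mathcal A_a$ in position $(a,a-1)$. The nonzero blocks of $\mathcal M^{-1}$ are the partial products of the $\mathcal A_a$. Thus $B^{(m)}=V_1^T\mathcal M^{-1}V_0$ for deterministic matrices $V_0,V_1$ of norm at most $\sqrt2$. Put
$$\mathcal D=\begin{pmatrix}0&\mathcal M\\\mathcal M^T&0\end{pmatrix},\qquad \mathcal V=\begin{pmatrix}V_0&0\\0&V_1\end{pmatrix},\qquad \mathcal L_z=\begin{pmatrix}zI&\mathcal V^T\\\mathcal V&\mathcal D\end{pmatrix}.$$
The Schur complement of $\mathcal D$ in $\mathcal L_z$ is
$$zI-\begin{pmatrix}0&B^{(m)T}\\B^{(m)}&0\end{pmatrix}.$$
So $z\ge0$ is a singular value of $B^{(m)}$ if and only if $\mathcal L_z$ is singular.

Let $\mathcal Z$ be the set of $z\in[0,n]$ at distance at least $\epsilon$ from $[\sqrt{\lambda_-},\sqrt{\lambda_+}]$. In the free model, Lemma 3.6 gives $\|\mathcal D^{-1}\|\le Cm$. Together with (F5), it also shows that for large $n$ and all $z\in\mathcal Z$, the inverse of the Schur complement has norm at most $2/\epsilon$. Block inversion yields
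$$\|\mathcal L_{z,\rm free}^{-1}\|\le C_\epsilon m^2\le C_\epsilon n^{1/5}.$$

For $\mathcal L_z$ we have $\sigma\le C$. Also $v\le Cn^{-1/2}$, because each Gaussian variable occupies at most four entries. The dimension is polynomial in $n$. By (F4) with $x=n^{1/4}$, the spectrum of $\mathcal L_z$ lies within $Cn^{-1/4}(\log n)^{3/4}$ of the free spectrum, except with probability $e^{-\sqrt n}$.

Hence, with probability tending to one, $\|\mathcal L_z^{-1}\|\le2C_\epsilon n^{1/5}$ at all points of a $1/n$-net of $\mathcal Z$. The map $z\mapsto\mathcal L_z$ is 1-Lipschitz, so $\mathcal L_z$ is then invertible throughout $\mathcal Z$. Finally, Lemma 3.4 with $q>\max(a_0,2)$ gives $\Pr(\|B^{(m)}\|>n)\le Cp/n^q\to0$. □

## References

[1] Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21** 1275–1294.

[2] Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234** 419–487.

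[3] Banerjee, S. and Ghosal, S. (2014). Posterior convergence rates for estimating large precision matrices using graphical models. *Electron. J. Statist.* **8** 2111–2137.

[4] Biane, P. (1997). Segal–Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. *J. Funct. Anal.* **144** 232–286.

[5] Biane, P. and Speicher, R. (1998). Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Related Fields* **112** 373–409.

[6] Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36** 199–227.

[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I** 317–366. North-Holland.

[8] Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21** 1272–1317.

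[9] Gautié, T., Bouchaud, J.-P. and Le Doussal, P. (2021). Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. *J. Phys. A* **54** 255201.

[10] Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* **162** 711–775.

[11] Hachem, W., Loubaton, P. and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* **17** 875–930.

[12] Hu, A. and Negahban, S. (2017). Minimax estimation of bandable precision matrices. arXiv:1710.07006.

[13] Huang, D., Niles-Weed, J., Tropp, J. A. and Ward, R. (2022). Matrix concentration for products. *Found. Comput. Math.* **22** 1767–1799.

[14] Joe, H. (2006). Generating random correlation matrices based on partial correlations. *J. Multivariate Anal.* **97** 2177–2189.

[15] Lauritzen, S. L. (1996). *Graphical Models*. Oxford Univ. Press.

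[16] Lee, K. and Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. *Electron. J. Statist.* **15** 1549–1582.

[17] Lev-Ari, H. and Kailath, T. (1984). Lattice filter parametrization and modeling of nonstationary processes. *IEEE Trans. Inform. Theory* **30** 2–16.

[18] Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

[19] Nakashima, H. and Graczyk, P. (2020). Wigner and Wishart ensembles for graphical models. arXiv:2008.10446.

[20] Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge Univ. Press.

[21] Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality. *Ann. Probab.* **44** 867–882.

[22] Rothman, A. J., Levina, E. and Zhu, J. (2010). A new approach to Cholesky-based covariance regularization in high dimensions. *Biometrika* **97** 539–550.

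[23] Roverato, A. (2000). Cholesky decomposition of a hyper inverse Wishart matrix. *Biometrika* **87** 99–112.

[24] Sarkar, P., Khare, K., Ghosh, M. and Wand, M. P. (2023). High-dimensional Bernstein von-Mises theorems for covariance and precision matrices. arXiv:2309.08556.

[25] Shlyakhtenko, D. (1996). Random Gaussian band matrices and freeness with amalgamation. *Int. Math. Res. Not.* **1996** 1013–1025.

[26] Xiang, R., Khare, K. and Ghosh, M. (2015). High dimensional posterior convergence rates for decomposable graphical models. *Electron. J. Statist.* **9** 2828–2854.

[27] Zhong, P. (2015). On the free convolution with a free multiplicative analogue of the normal distribution. *J. Theoret. Probab.* **28** 1354–1379.
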